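\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Real{\mathbb{R}}
\def\Ecal{\mathcal{E}}
\def\Pcal{\mathcal{P}}
\def\Xcal{\mathcal{X}}
\def\Ncal{\mathcal{N}}
\def\Reg{\mathrm{Reg}}
\def\defin{\triangleq}
\def\ls{\lambda^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax regret for online optimization\\ with non-additive long-term constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study 1-lookahead online optimization with a convex penalty on the average constraint residual. Jenatton, Huang, Csiba and Archambeau bounded the dynamic regret of this problem in terms of the largest cumulative deviation $M$ of the optimal residuals from their mean. We determine the minimax regret up to a universal constant, for two or more constraints and for every modulus of smoothness of the penalty. With bounded residuals and $M\ge1$, the rate for Lipschitz penalties improves from $M/\sqrt T$ to $\sqrt{M/T}$, and the rate for smooth penalties from $M\log(T)/T$ to $M/T$. The cost of a total drift $V$ of the constraint matrices improves from $V/\sqrt T$ to $V/T$. Our algorithm knows neither $M$ nor $V$. Its analysis exploits the optimality of the benchmark, and we show that the logarithm cannot be removed against arbitrary comparators.
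\end{abstract}

\section{Introduction}

Consider a game of $T$ rounds in which a player picks actions $x_t\in\Xcal_t$ and collects rewards $f_t(x_t)$. Each action also leaves a residual $A_tx_t-b_t\in\Real^m$, such as the gap between actual and planned spending for $m$ advertising campaigns. When the game ends, a convex penalty $\Ecal$ is charged on the average residual. The player sees $f_t$ before acting, which is the \emph{1-lookahead} setting, and is compared with the best sequence of actions in hindsight.

This model is due to \citet{JHCA}. They measure the difficulty of an instance by $M_e$, the largest norm of a centered partial sum of the optimal residuals. Suppose that $\Ecal$ is $R$-Lipschitz, that the dual subgradients are bounded by $G_0$, and that actions and matrices are bounded by $R_x$ and $R_A$. Their Theorem~1 bounds the average regret of a dual subgradient method by
\begin{equation}\label{eq:old}
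\frac{2R(G_0+M_e)}{\sqrt T}+\frac{6RR_x}{\sqrt T}\Big[R_A+\sum_t\|A_t-A_{t+1}\|_{\mathrm F}\Big].
\end{equation}
If $\nabla\Ecal$ is $L$-Lipschitz, the first term can be replaced by $LG_0(G_0/2+M_e)\log(eT)/T$. To our knowledge these are still the best guarantees stated for this model, and no matching lower bound is known. Note that \eqref{eq:old} does not vanish once $M_e$ or the drift of the matrices reaches $\sqrt T$.

Much of the related literature on non-additive objectives obtains its regret bounds from stochastic assumptions \citep{AD,BLM,Ma}. For arbitrary inputs, \citet{Neely} competes with policies that optimize over short frames, and \citet{LM} and \citet{Liak} consider constraints that can be met on every window. \citet{SIN} treat long-term fairness against a static benchmark under limited perturbations. Several of these analyses involve a trade-off between a step size and a window length. In the same way, a player who knew $M_e\ge G_0$ could retune the step size behind \eqref{eq:old} and reduce its first term to order $R\sqrt{G_0M_e/T}$. But $M_e$ depends on the offline solution, and hence on the future.

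Budget pacing gives another point of comparison. \citet{Brav} compete with $F$ experts whose cumulative spending stays within a given distance $D$ of a given schedule. With lookahead and fractional actions, they obtain the optimal total regret $O(D\sqrt{\log F})$. Here there is no finite class of experts and no schedule, and the distance is unknown. Our lower bounds show that for a norm penalty with $m\ge2$, the total regret against the offline optimum must grow with $T$ even if $M_e$ is bounded.

\paragraph{Contributions.}
Let $\omega$ be a modulus of continuity of the subgradients of $\Ecal$. Let $G\le\infty$ bound the deviation of a single optimal residual from the mean, and let $V$ be the total error made in predicting the matrices. For $m\ge2$, we prove that the minimax regret over instances with $M_e\le M$ is
\begin{equation}\label{eq:rate}
\Theta\Big(r\,\omega(r)+\frac{RV}{T}\Big),\qquad r=\sqrt{\frac{M\min\{G,M\}}{T}},
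\end{equation}
with universal constants (Theorems~\ref{thm:main} and~\ref{thm:lower}). Table~\ref{tab} compares this rate with \eqref{eq:old}. The algorithm adapts to $M_e$ and $V$ without any logarithmic loss. It needs no bound on the residuals, since $G=\infty$ is allowed. Finally, the proof of \citet{JHCA} applies equally to every comparator sequence, and we show that any guarantee with this property must keep the factor $\log T$ in the smooth case (Theorem~\ref{thm:log}).

\begin{table}[t]
\centering
\begin{tabular}{lcc}
 & \citet{JHCA} & This paper (tight)\\ \hline\\[-2ex]
Lipschitz penalty & $R(G+M)/\sqrt T$ & $R\sqrt{M\min\{G,M\}/T}$\\[.5ex]
Lipschitz gradient & $LG(G+M)\log(T)/T$ & $LM\min\{G,M\}/T$\\[.5ex]
$\nu$-H\"older gradient & as for a Lipschitz penalty & $L\,(M\min\{G,M\}/T)^{(1+\nu)/2}$\\[.5ex]
Matrices with drift $V$ & $RV/\sqrt T$ & $RV/T$
\end{tabular}
\caption{Average regret up to universal constants, with $G=2G_0$. In the second and third rows, our rate is the minimum of the displayed entry and the entry in the first row.}\label{tab}
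\end{table}

\section{Problem statement}

Vector norms are Euclidean. In round $t$ the player receives $f_t$, $\Xcal_t\subseteq\Real^d$, $b_t$ and a prediction $\hat A_t$. It plays $x_t\in\Xcal_t$ and then observes $A_t$. We write
\[
e_t(x)\defin A_tx-b_t,\qquad \hat e_t(x)\defin\hat A_tx-b_t,\qquad
\epsilon_t\defin\max_{x\in\Xcal_t}\|\hat e_t(x)-e_t(x)\|,\qquad V\defin\sum_{t=1}^T\epsilon_t .
\]
Known matrices correspond to $V=0$. The objective is
\begin{equation}\label{eq:P}
\Pcal(x_1,\dots,x_T)\defin\frac1T\sum_{t=1}^Tf_t(x_t)-\Ecal\Big(\frac1T\sum_{t=1}^Te_t(x_t)\Big).
\end{equation}
Fix any maximizer $(x_1^\star,\dots,x_T^\star)$, and let $\Reg\defin\Pcal(x_1^\star,\dots,x_T^\star)-\Pcal(x_1,\dots,x_T)$. Define
\[
e_t^\star\defin e_t(x_t^\star),\qquad \bar e\defin\frac1T\sum_{t=1}^Te_t^\star,\qquad g_t^\star\defin e_t^\star-\bar e,\qquad
M_e\defin\max_{t\le T}\Big\|\sum_{s=1}^tg_s^\star\Big\|.
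\]
This $M_e$ is the quantity that appears in \eqref{eq:old}. Our upper bound holds for every choice of the maximizer.

\section{Analysis}

We first split the regret into per-round losses and a final imbalance. We then locate the optimal dual variable from past data, and control both parts over epochs of doubling length. Proofs are in the Appendix.

\subsection{Slack variables and Lagrangian formulation}

We use the following assumptions.

\smallskip
\textbf{(A1)} The penalty $\Ecal:\Real^m\to\Real$ is convex and $R$-Lipschitz, with $R>0$.

\textbf{(A2)} Each $\Xcal_t$ is non-empty, convex and compact, and $f_t$ is finite, concave and upper semicontinuous on it.

\textbf{(A3)} The player knows a non-decreasing $\omega:(0,\infty)\to(0,2R]$, with $\omega(s)/s$ non-increasing, such that $\|p-p'\|\le\omega(s)$ whenever $p\in\partial\Ecal(z)$, $p'\in\partial\Ecal(z')$ and $\|z-z'\|\le s$.

\textbf{(A4)} The player knows $G\in(0,\infty]$ such that $\|g_t^\star\|\le G$ for all $t$.
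\smallskip

The first two are assumed by \citet{JHCA}, who state the Lipschitz property as a bound on the domain of the Fenchel conjugate $\Ecal^*$. The last two always hold with $\omega\equiv2R$ and $G=\infty$. The subgradient bound $G_0$ places all residuals in one ball of radius $G_0$, so it gives \textbf{(A4)} with $G=2G_0$.

Let $\psi(s)\defin s\,\omega(s)$ and $\psi(0)\defin0$. For $a\ge1$ and $p\in\partial\Ecal(z)$, we have
\begin{equation}\label{eq:omega}
\omega(as)\le a\,\omega(s),\qquad \psi(as)\le a^2\psi(s),\qquad
\Ecal(z+v)\le\Ecal(z)+\ip pv+\psi(\|v\|).
\end{equation}
The last inequality follows from $\Ecal(z+v)-\Ecal(z)\le\ip{p'}v$ for $p'\in\partial\Ecal(z+v)$.

Since $\Ecal$ is finite, the sum and chain rules for subdifferentials \citep[Theorems 23.8 and 23.9]{Rock} provide a \emph{multiplier} for \eqref{eq:P}. This is a vector $\ls\in\partial\Ecal(\bar e)$ such that each $x_t^\star$ maximizes $f_t-\ip{\ls}{e_t}$ over $\Xcal_t$. The following two functions are therefore non-negative, on $\Xcal_t$ and $\Real^m$ respectively:
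\[
\phi_t(x)\defin f_t(x_t^\star)-f_t(x)+\ip{\ls}{e_t(x)-e_t^\star},\qquad
B(y)\defin\Ecal(y)-\Ecal(\bar e)-\ip{\ls}{y-\bar e}.
\]

As in the auxiliary-variable method \citep{Neely}, we let the player defer a part $g\in\Real^m$ of each residual and pay the penalty on the rest at once. Define the resulting reward, its dual function, and the loss of a pair $(x,g)$:
\begin{align*}
F_t(x,g)&\defin f_t(x)-\Ecal(\hat e_t(x)-g),\\
D_t(\lambda)&\defin\sup_{x\in\Xcal_t,\,g\in\Real^m}\{F_t(x,g)-\ip\lambda g\}
=\max_{x\in\Xcal_t}\{f_t(x)-\ip\lambda{\hat e_t(x)}\}+\Ecal^*(\lambda),\\
\Delta_t(x,g)&\defin\phi_t(x)+B(e_t(x)-g).
\end{align*}
The player knows $F_t$ and $D_t$ before acting. The loss $\Delta_t$ is used only in the analysis.

\begin{lemma}\label{lem:dec}
For any $x_t\in\Xcal_t$ and $g_t\in\Real^m$,
\[
\Reg\le\frac2T\sum_{t=1}^T\Delta_t(x_t,g_t)+2\psi\Big(\frac1T\Big\|\sum_{t=1}^Tg_t\Big\|\Big).
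\]
\end{lemma}

The imbalance $\sum_tg_t$ is charged only once, at the scale of the whole horizon. Charging it epoch by epoch would bring back the logarithm for smooth penalties.

\subsection{Localizing the optimal dual variable}

Fix an arbitrarily small tolerance $0<M_0\le G$, and set
\[
M\defin\max\{M_e,M_0\},\qquad \gamma\defin\min\{G,M\},\qquad r\defin\sqrt{\gamma M/T},\qquad K_n\defin\min\{2M,Gn\}.
\]
By the definitions of $M$ and $G$,
\begin{equation}\label{eq:interval}
\Big\|\sum_{t\in J}g_t^\star\Big\|\le K_n\quad\text{for every interval $J$ of at most $n$ rounds.}
\end{equation}
After round $n$, the player can solve \eqref{eq:P} on the first $n$ rounds, with the true matrices and with $T$ replaced by $n$. Let $c_n$ be any multiplier of that problem.

\begin{lemma}\label{lem:loc}
For all $n\le T$, we have $\|c_n-\ls\|\le2\omega(K_n/n)$.
\end{lemma}

We recompute $c_n$ at doubling times, a device from online linear programming with random inputs \citep{AWY}; see also \citet{Ma} for re-solving with non-additive penalties. Lemma~\ref{lem:loc} is a deterministic substitute for the concentration bounds used there.

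\subsection{Adapting to the unknown deviation and matrix errors}

Let $\Ncal$ be the set of powers of two $n=1,2,4,\dots$ with $n<T$. Epoch $n\in\Ncal$ consists of the rounds $I_n\defin\{n+1,\dots,\min\{2n,T\}\}$. We write $V_n\defin\sum_{t\in I_n}\epsilon_t$. The epoch has a parameter $\tau_n>0$, chosen in Theorem~\ref{thm:main}.

Within the epoch, the player keeps a guess $K$ of $K_n$. The guess determines a cap on the deferred residual, a scale for the imbalance, and a dual radius:
\[
\Gamma(K)\defin\min\{G,K\},\qquad S(K)\defin\sqrt{nK\Gamma(K)},\qquad
\rho(K)\defin2\omega\Big(\frac Kn+\frac{S(K)}{\tau_n}\Big).
\]
All three are non-decreasing in $K$, and we often omit the argument. Starting from $q_n=0$ and $W_n=0$, the \emph{candidate} for round $t\in I_n$ is
\begin{gather}
(x_t,g_t)\in\mathop{\rm argmax}_{x\in\Xcal_t,\ \|g\|\le\Gamma}
\Big\{F_t(x,g)-\ip{c_n}g-2\rho\sqrt{S^2+\|q_{t-1}+g\|^2}\Big\},\label{eq:step}\\
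q_t=q_{t-1}+g_t,\qquad W_t=W_{t-1}+F_t(x_t,g_t)-\ip{c_n}{g_t}.\notag
\end{gather}
This is an implicit form of the drift-plus-penalty rule \citep{Neely}, centered at $c_n$. \citet{Brav} also use the lookahead to optimize a potential, in their case one built from the experts.

A direct check of the guess would require the unknown optimal sequence. We check a consequence of it instead, which only needs a convex program. For $\rho>0$, let
\[
U_t(\rho)\defin\min_{\|\lambda-c_n\|\le\rho}\ \sum_{s=n+1}^tD_s(\lambda),\qquad
Z_t(\rho)\defin U_t(\rho)-W_t+2\rho\|q_t\|.
\]
These are finite because $\Ecal^*(c_n)<\infty$. The candidate is \emph{accepted} if
\begin{equation}\label{eq:test}
Z_t(\rho(K))\le20\,\rho(K)S(K).
\end{equation}
The lookahead allows this test to be run before playing. Algorithm~\ref{alg} gives the whole procedure. It does not reset $q_t$, $W_t$ or $U_t$ when the guess grows, since each reset could cost an amount proportional to the true deviation.

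\begin{algorithm}[t]
\caption{Re-centered primal-dual method with an acceptance test}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\Ecal$, $\omega$, $G$, tolerance $M_0$, parameters $\tau_n$
\STATE In round 1, play a maximizer $x_1$ of $F_1(\cdot,0)$ and set $g_1=0$
\FOR{$n\in\Ncal$}
\STATE Compute $c_n$ and set $K=M_0$, $q_n=0$, $W_n=0$
\FOR{$t\in I_n$}
\STATE Receive $f_t,\Xcal_t,b_t,\hat A_t$ and compute the candidate \eqref{eq:step}
\WHILE{\eqref{eq:test} fails}
\STATE Set $K\leftarrow16K$ and recompute the candidate from $q_{t-1}$ and $W_{t-1}$
\ENDWHILE
\STATE Play $x_t$ and receive $A_t$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:safe}
In epoch $n$, if $K\ge K_n$ and $\rho(K)S(K)\ge2RV_n$, then every candidate computed with the guess $K$ is accepted.
\end{lemma}

Since $\rho(K)S(K)\to\infty$ as $K\to\infty$, the inner loop terminates. Denote the values at the correct guess by $\sigma_n\defin S(K_n)$ and $h_n\defin\rho(K_n)S(K_n)$.

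\begin{lemma}\label{lem:epoch}
Let $\bar K$ be the larger of $K_n$ and the last guess of epoch $n$, and let $S_n\defin S(\bar K)$, $\rho_n\defin\rho(\bar K)$. Then
\[
\Big\|\sum_{t\in I_n}g_t\Big\|\le20S_n,\qquad \sum_{t\in I_n}\Delta_t(x_t,g_t)\le42\rho_nS_n+2RV_n .
\]
Moreover, at least one of the following holds:
\[
\text{(i)}\ \ S_n\le16\sigma_n\ \text{ and }\ \rho_nS_n\le256h_n;\qquad\qquad
\text{(ii)}\ \ \rho_nS_n\le512RV_n.
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
If $\sum_{n\in\Ncal}n/\tau_n\le4$, then $\sum_{n\in\Ncal}\sigma_n\le7Tr$ and $\sum_{n\in\Ncal}h_n\le102\,T\psi(r)$.
\end{lemma}

The logarithm disappears in Lemma~\ref{lem:sum}. For a smooth penalty, the localization error decays as $1/n$ while the imbalance grows as $\sqrt n$, so their product is summable over the epochs.

\subsection{Main results and discussion}

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A4)}. Let $M=\max\{M_e,M_0\}$ and $r=\sqrt{M\min\{G,M\}/T}$. There is a universal constant $C$ such that Algorithm~\ref{alg} with $\tau_n=\sqrt{nT}$ satisfies
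\[
\Reg\le C\Big(r\,\omega(r)+\frac{RV}T\Big).
\]
With $\tau_n=n\log_2^2(2n)$, the algorithm does not use $T$, and the same bound holds with $V$ replaced by $V\log_2^2(2T)$.
\end{theorem}

An unknown horizon thus costs nothing when the matrices are known. It also costs nothing when $\omega$ is constant, because $\tau_n$ then has no effect on the algorithm.

\smallskip
\textbf{Particular penalties:} The choice $\omega\equiv2R$ gives the first row of Table~\ref{tab}. If $\|\nabla\Ecal(z)-\nabla\Ecal(z')\|\le L\|z-z'\|^\nu$ with $0<\nu\le1$, then $\omega(s)=\min\{2R,Ls^\nu\}$ gives the next two rows. With $G=\infty$ we obtain $RM/\sqrt T$ and, for $\nu=1$, $LM^2/T$, however large the residuals of other actions are.

\smallskip
\textbf{Predicting the matrices:} Suppose $\|x\|\le R_x$ on each $\Xcal_t$ and $\|A_1\|_{\mathrm F}\le R_A$. The predictions $\hat A_1=0$ and $\hat A_t=A_{t-1}$ give
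$V\le R_x[R_A+\sum_{t<T}\|A_t-A_{t+1}\|_{\mathrm F}]$.
The second term of \eqref{eq:old} thus improves by a factor of order $\sqrt T$. This change of predictor is elementary and would also help the earlier algorithm. What Theorem~\ref{thm:main} adds is that the errors remain additive at the faster rates.

\smallskip
\textbf{Computation:} Each candidate needs the concave maximization \eqref{eq:step} and one convex minimization in $m$ variables over the data of the epoch. Every rejection multiplies $K$ by $16$ and $\rho S$ by at least $4$, so by Lemma~\ref{lem:safe} each epoch has logarithmically many rejections. For $V=0$ there are at most $1+\log_{16}(2M/M_0)$. We assume that these convex programs are solved exactly. A round is more expensive than the single Lagrangian maximization of \citet{JHCA}, and we have not optimized $C$.

\smallskip
\textbf{Lower bounds:} Both terms of Theorem~\ref{thm:main} are necessary, even for a randomized player who knows all the parameters.

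\begin{theorem}\label{thm:lower}
Let $m\ge2$, $T\ge2$, $G\in(0,\infty]$, $0<M\le GT$, $V\ge0$ and $r=\sqrt{M\min\{G,M\}/T}$. Consider the instances satisfying \textbf{(A2)} and $\sum_t\epsilon_t\le V$ that have an optimal sequence satisfying \textbf{(A4)} and $M_e\le M$.
\begin{enumerate}
\item[(a)] Let $\omega:(0,\infty)\to(0,2R]$ be non-decreasing with $\omega(s)/s$ non-increasing. There is a penalty satisfying \textbf{(A1)} and \textbf{(A3)} for which every algorithm has, on one of these instances, expected regret at least
\[
\max\Big\{\frac{r\,\omega(r)}{96},\ \frac{RV}{3T}\Big\}.
\]
\item[(b)] Let $\Ecal(z)=\max_{\lambda\in\Lambda}\{\ip\lambda z-\|\lambda\|^2/(2L)\}$, where $L\in(0,\infty]$ and $\Lambda$ is the centered ball of radius $R$ or its intersection with $\Real^m_+$. With $\omega(s)=\min\{2R,Ls\}$, every algorithm has expected regret at least $r\,\omega(r)/36$ on one of these instances.
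\end{enumerate}
\end{theorem}

The condition $M\le GT$ loses nothing, since \textbf{(A4)} implies $M_e\le GT$. Part (a) and Theorem~\ref{thm:main}, with $M_0\le\min\{G,M\}$, establish \eqref{eq:rate}. In particular, for fixed $R$, $\omega$ and finite $G$, vanishing regret is achievable exactly when $M=o(T)$ and $V=o(T)$. Part (b) shows that the first term is tight for each of the four norm and Huber penalties in Table~1 of \citet{JHCA}. We do not claim that the first term is tight for $m=1$.

Our last result shows that the rate $1/T$ for smooth penalties depends on the benchmark being optimal.

\begin{theorem}\label{thm:log}
Let $m=d=1$, $\Ecal(z)=\max_{|\lambda|\le1}\{\lambda z-\lambda^2/2\}$ and $e_t(x)=\hat e_t(x)=x$, and let $T$ be even. For every algorithm, there is an instance with linear rewards and intervals $\Xcal_t\subseteq[-2,2]$, and a feasible sequence $(u_t)$ with centered partial sums bounded by $3/2$ in absolute value, such that
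\[
\Pcal(u_1,\dots,u_T)-\mathbb E\,\Pcal(x_1,\dots,x_T)\ge c\,\frac{\log T}T,
\]
where $c>0$ is universal.
\end{theorem}

\section{Appendix: Proofs}

Define the affine function $\ell_t(\lambda)\defin f_t(x_t^\star)-\Ecal(\bar e)-\ip\lambda{g_t^\star}$. Expanding $\phi_t$ and $B$ gives
\[
\Delta_t(x,g)=\ell_t(\ls)-f_t(x)+\Ecal(e_t(x)-g)+\ip{\ls}g .
\]
Replacing $e_t$ by $\hat e_t$ inside $\Ecal$ changes its value by at most $R\epsilon_t$. Hence, for all $x\in\Xcal_t$ and $g,\lambda\in\Real^m$,
\begin{gather}
0\le\Delta_t(x,g)\le\ell_t(\ls)-F_t(x,g)+\ip{\ls}g+R\epsilon_t,\label{eq:a}\\
D_t(\lambda)\ge F_t(x_t^\star,g_t^\star)-\ip\lambda{g_t^\star}\ge\ell_t(\lambda)-R\epsilon_t,\label{eq:b}\\
D_t(\ls)\le\ell_t(\ls)+R\epsilon_t,\label{eq:c}
\end{gather}
where \eqref{eq:c} follows from \eqref{eq:a}.

\subsection{Proof of Lemma~\ref{lem:dec}}
\begin{proof}
Let $y_t=e_t(x_t)-g_t$, $\bar y=\frac1T\sum_ty_t$ and $v=\frac1T\sum_tg_t$. The player's mean residual is $\bar y+v$. The terms containing $\ls$ cancel, so that
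\[
\Reg=\frac1T\sum_t\phi_t(x_t)+B(\bar y+v).
\]
Use $B\ge0$, and apply \eqref{eq:omega} at $\bar y$ with the increments $v$ and $-v$ and the same subgradient. This gives
\[
B(\bar y+v)\le B(\bar y+v)+B(\bar y-v)\le2B(\bar y)+2\psi(\|v\|).
\]
We conclude with $B(\bar y)\le\frac1T\sum_tB(y_t)$ and $\phi_t\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loc}}
\begin{proof}
Write $c=c_n$, $s=K_n/n$ and $\delta=\|c-\ls\|$, and assume $\delta>0$. Let $(u_1,\dots,u_n)$ be the solution associated with $c$, and let $z$ be its mean residual, so that $c\in\partial\Ecal(z)$. Since $u_t$ maximizes $f_t-\ip c{e_t}$ and $x_t^\star$ maximizes $f_t-\ip{\ls}{e_t}$, we have $\ip{c-\ls}{e_t(u_t)-e_t^\star}\le0$. Averaging and using \eqref{eq:interval},
\[
\ip{c-\ls}{z-\bar e}\le\Big\langle c-\ls,\frac1n\sum_{t\le n}g_t^\star\Big\rangle\le s\delta .
\]
Let $v=s(c-\ls)/\delta$. Convexity and \eqref{eq:omega} give
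\begin{align*}
\Ecal(z)+\ip c{\bar e+v-z}&\le\Ecal(\bar e+v)\le\Ecal(\bar e)+\ip{\ls}v+\psi(s),\\
\Ecal(\bar e)+\ip{\ls}{z-v-\bar e}&\le\Ecal(z-v)\le\Ecal(z)-\ip cv+\psi(s).
\end{align*}
Adding the two lines yields $2s\delta\le\ip{c-\ls}{z-\bar e}+2\psi(s)\le s\delta+2s\,\omega(s)$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:safe} and~\ref{lem:epoch}}
Fix an epoch $n$ and let $\delta=\|c_n-\ls\|$. We record four facts. First, the definitions and \eqref{eq:omega} give
\begin{equation}\label{eq:scale}
4S(K)\le S(16K)\le16S(K),\qquad\rho(16K)\le16\rho(K).
\end{equation}
Second, for $K\ge K_n$ and every round $s$,
\begin{equation}\label{eq:large}
\delta\le\rho(K),\qquad K_n\le S(K),\qquad\|g_s^\star\|\le\Gamma(K).
\end{equation}
These follow respectively from Lemma~\ref{lem:loc}, from $n\Gamma(K_n)\ge K_n$, and from \textbf{(A4)} together with \eqref{eq:interval}.

Third, $\sum_{s=n+1}^tD_s(\lambda)\ge W_t-\ip{\lambda-c_n}{q_t}$ by the definition of $D_s$. Hence $Z_t(\rho)\ge\rho\|q_t\|$, and a round $t$ accepted with parameters $(\rho,S)$ satisfies
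\begin{equation}\label{eq:acc}
\|q_t\|\le20S,\qquad U_t(\rho)-W_t\le20\rho S.
\end{equation}
Fourth, \eqref{eq:b} and \eqref{eq:interval} show that, for all $\rho>0$ and $t\in I_n\cup\{n\}$,
\begin{equation}\label{eq:U}
U_t(\rho)\ge\sum_{s=n+1}^t\big(\ell_s(\ls)-R\epsilon_s\big)-(\rho+\delta)K_n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Consider a candidate in round $t$ computed with the guess $K$, and let $\Gamma,S,\rho$ be its parameters. Let $t_0$ be the last round of the epoch accepted with a smaller guess, or $t_0=n$ if there is none. All rounds of $J=\{t_0+1,\dots,t\}$ use the guess $K$.

\emph{The value at $t_0$.} If $t_0=n$, then $Z_{t_0}(\rho)=0$. Otherwise round $t_0$ was accepted with parameters $\rho'\le\rho$ and $S'\le S/4$. Since $U_{t_0}(\cdot)$ is non-increasing, \eqref{eq:test} and \eqref{eq:acc} give
\[
Z_{t_0}(\rho)\le Z_{t_0}(\rho')+2(\rho-\rho')\|q_{t_0}\|\le20\rho'S'+40(\rho-\rho')S'\le10\rho S.
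\]
It remains to prove $Z_t(\rho)-Z_{t_0}(\rho)\le10\rho S$.

\emph{The dual increment.} By \eqref{eq:large}, $\ls$ is feasible in the definition of $U_t(\rho)$, and $(\rho+\delta)K_n\le2\rho S$. Using \eqref{eq:c} for $U_t$ and \eqref{eq:U} for $U_{t_0}$,
\begin{equation}\label{eq:dU}
U_t(\rho)-U_{t_0}(\rho)\le\sum_{s\in J}\ell_s(\ls)+2\rho S+RV_n+R\sum_{s=n+1}^{t_0}\epsilon_s .
\end{equation}

\emph{The primal increment.} Let $H(q)=2\rho\sqrt{S^2+\|q\|^2}$. This function is convex, and $0\le H(q)-2\rho\|q\|\le2\rho S$. Its gradient has norm at most $2\rho$ and is $(2\rho/S)$-Lipschitz. For $s\in J$, put $\lambda_s=c_n+\nabla H(q_s)$. As $F_s$ is concave and $H$ is differentiable, the optimality condition for \eqref{eq:step} says that $(x_s,g_s)$ maximizes $F_s(x,g)-\ip{\lambda_s}g$ over $x\in\Xcal_s$, $\|g\|\le\Gamma$. The pair $(x_s^\star,g_s^\star)$ belongs to this set by \eqref{eq:large}. Convexity of $H$ and \eqref{eq:b} therefore give
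\[
W_s-W_{s-1}-H(q_s)+H(q_{s-1})\ge F_s(x_s,g_s)-\ip{\lambda_s}{g_s}\ge\ell_s(\lambda_s)-R\epsilon_s .
\]
Summing over $J$,
\begin{equation}\label{eq:dW}
-(W_t-W_{t_0})+2\rho\big(\|q_t\|-\|q_{t_0}\|\big)\le2\rho S-\sum_{s\in J}\ell_s(\lambda_s)+R\sum_{s\in J}\epsilon_s .
\end{equation}

\emph{Conclusion.} Adding \eqref{eq:dU} and \eqref{eq:dW},
\[
Z_t(\rho)-Z_{t_0}(\rho)\le4\rho S+2RV_n+\sum_{s\in J}\ip{\lambda_s-\ls}{g_s^\star}.
\]
By summation by parts and \eqref{eq:interval}, the last sum is at most
\[
K_n\Big(\|\lambda_t-\ls\|+\sum_{s=t_0+1}^{t-1}\|\lambda_{s+1}-\lambda_s\|\Big)
\le K_n\Big(3\rho+\frac{2\rho\,n\Gamma}S\Big)\le5\rho S,
\]
where we used $K_n\le S$ and $nK_n\Gamma\le S^2$. Since $2RV_n\le\rho S$, the increment is at most $10\rho S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $t$ be the last round of the epoch, accepted with parameters $\rho\le\rho_n$ and $S\le S_n$. The bound on $q_t=\sum_{s\in I_n}g_s$ follows from \eqref{eq:acc}. By \eqref{eq:a} and then \eqref{eq:U},
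\begin{align*}
\sum_{s\in I_n}\Delta_s(x_s,g_s)&\le\sum_{s\in I_n}\ell_s(\ls)-W_t+\ip{\ls-c_n}{q_t}+RV_n\\
&\le U_t(\rho)-W_t+(\rho+\delta)K_n+\delta\|q_t\|+2RV_n .
\end{align*}
We have $\delta\le\rho_n$ and $K_n\le S_n$ by \eqref{eq:large}. With \eqref{eq:acc}, the right side is at most $(20+2+20)\rho_nS_n+2RV_n$.

If $\bar K\le16K_n$, then (i) follows from \eqref{eq:scale}. Otherwise $\bar K$ is the last guess, and it exceeds the initial guess $M_0\le K_n$. The guess $\bar K/16>K_n$ thus led to a rejection. Lemma~\ref{lem:safe} gives $\rho(\bar K/16)S(\bar K/16)<2RV_n$, and (ii) follows from \eqref{eq:scale}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
We have $K_n\le2\min\{M,\gamma n\}$ and $\Gamma(K_n)\le2\gamma$, so $\sigma_n\le2\sqrt{\gamma Mn}$. Recall that $\gamma M=Tr^2$, and that a geometric series with ratio $2^{-1/2}$ sums to less than $3.5$ times its largest term. Therefore
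\[
\sum_n\sigma_n\le7Tr,\qquad\sum_n\frac{\sigma_n^2}{\tau_n}\le16Tr^2,\qquad
\sum_n\frac{\sigma_nK_n}n\le4\gamma M\sum_n\min\Big\{\sqrt{\frac M{\gamma n}},\sqrt{\frac{\gamma n}M}\Big\}\le28Tr^2 .
\]
By \eqref{eq:omega} and monotonicity, $\omega(s)\le(1+s/r)\omega(r)$ for all $s>0$. Hence
\[
\sum_nh_n\le2\omega(r)\sum_n\Big(\sigma_n+\frac{\sigma_nK_n}{nr}+\frac{\sigma_n^2}{\tau_nr}\Big)\le102\,Tr\,\omega(r).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Both choices of $\tau_n$ satisfy $\sum_nn/\tau_n\le4$. Let $\tau=\sum_n\tau_n$. Then $\tau\le3.5T$ for the first choice, and $\tau\le2T\log_2^2(2T)$ for the second. We bound the two terms of Lemma~\ref{lem:dec}.

\emph{The losses.} In round 1, we have $F_1(x_1,0)\ge F_1(x_1^\star,0)$ and $\|g_1^\star\|\le\gamma\le\sqrt T\,r$. By \eqref{eq:a} and \eqref{eq:omega},
\[
\Delta_1(x_1,0)\le B(e_1^\star)+2R\epsilon_1\le\psi(\gamma)+2R\epsilon_1\le T\psi(r)+2R\epsilon_1 .
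\]
Lemma~\ref{lem:epoch} gives $\rho_nS_n\le256h_n+512RV_n$ in every epoch. With Lemma~\ref{lem:sum}, we get $\sum_t\Delta_t(x_t,g_t)\le C_1(T\psi(r)+RV)$ for a universal $C_1$.

\emph{The imbalance.} Let $\Sigma_1$ be the sum of $S_n$ over the epochs satisfying (i), and let $\Sigma_2$ be the sum over the set $\Ncal_2$ of remaining epochs. By Lemma~\ref{lem:epoch} and \eqref{eq:omega},
\[
\psi\Big(\frac1T\Big\|\sum_tg_t\Big\|\Big)\le\psi\Big(\frac{40\max\{\Sigma_1,\Sigma_2\}}T\Big)\le1600\big[\psi(\Sigma_1/T)+\psi(\Sigma_2/T)\big].
\]
Lemma~\ref{lem:sum} gives $\Sigma_1\le112Tr$, so $\psi(\Sigma_1/T)\le112^2\psi(r)$.

Suppose $\Sigma_2>0$. The epochs of $\Ncal_2$ with $S_n/\tau_n<\Sigma_2/(2\tau)$ contribute at most half of $\Sigma_2$. The others have $\rho_n\ge2\omega(S_n/\tau_n)\ge2\omega(\Sigma_2/(2\tau))$. By (ii) and \eqref{eq:omega},
\[
512RV\ge\sum_{n\in\Ncal_2}\rho_nS_n\ge\Sigma_2\,\omega\Big(\frac{\Sigma_2}{2\tau}\Big)\ge\frac{T\psi(\Sigma_2/T)}{\max\{1,2\tau/T\}} .
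\]
Lemma~\ref{lem:dec} now yields $\Reg\le C_2\big(\psi(r)+(1+\tau/T)RV/T\big)$ for a universal $C_2$, which proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In all our lower bounds it suffices to treat deterministic algorithms. Indeed, the expected actions of a randomized algorithm define a deterministic online algorithm, and by concavity of $\Pcal$ it does at least as well on each fixed instance. Against a deterministic algorithm, an instance built in response to its actions can be fixed in advance.

\begin{proof}
(a) Take
\[
\Ecal(z)=\frac13\int_0^{\|z\|}\omega(s)\,ds+\frac R3z_1,
\]
which satisfies \textbf{(A1)} and \textbf{(A3)} by Lemma~\ref{lem:radial}. Let $u$ be the first basis vector of $\Real^m$. Since $\omega(s)/s$ is non-increasing, $\int_0^a\omega\ge\psi(a)/2$. Lemma~\ref{lem:game} with $z_0=0$ and $p_0=Ru/3$ then gives regret at least $\psi(r/4)/6\ge\psi(r)/96$.

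For the second term, let $\epsilon=V/T$, $\Xcal_t=[-1,1]$, $f_t=0$, $b_t=-\epsilon u$ and $\hat A_t=0$. After $x_t$ is played, set $A_t=\xi_t\epsilon u$, where $\xi_t\in\{-1,1\}$ and $\xi_tx_t\ge0$. Every residual $\epsilon(1+\xi_tx)u$ is a non-negative multiple of $u$, so $\Pcal\le0$. The sequence $x_t^\star=-\xi_t$ has zero residuals, so it is optimal with $M_e=0$. The first coordinate of the player's mean residual is at least $\epsilon$, and the regret is at least $R\epsilon/3$.

(b) Let $A$ embed $\Real^2$ as the first two coordinates. Put $p_0=A(R/3,R/3)^\top$ and $z_0=p_0/L$, with $1/\infty=0$. Then $p_0$ attains the maximum defining $\Ecal(z_0)$, so $p_0\in\partial\Ecal(z_0)$. Let $\|v\|=r/4$ and $\theta=\omega(r)/6\le R/3$. The point $\lambda=p_0+\theta Av/\|v\|$ lies in $\Lambda$. Using it in the maximum defining $\Ecal(z_0+Av)$,
\[
\Ecal(z_0+Av)-\Ecal(z_0)-\ip{p_0}{Av}\ge\frac{\theta r}4-\frac{\theta^2}{2L}\ge\frac{\theta r}6=\frac{\psi(r)}{36},
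\]
because $\theta/L\le r/6$. Lemma~\ref{lem:game} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
The harmonic sum below is the same mechanism as in lower bounds for strongly convex online games \citep{ABRT}.
\begin{proof}
Let $T=2k$, $w_j=2j+\sqrt k+7$ and $p_1=0$. In rounds $2j-1$ and $2j$ the reward is $x\mapsto p_jx$. The action sets are $\Xcal_{2j-1}=[-2,2]$ and $\Xcal_{2j}=\{\xi_j\}$. The sign $\xi_j\in\{-1,1\}$ is chosen so that $z_j\defin(x_{2j-1}+\xi_j)/2$ satisfies $|z_j-p_j|\ge1/2$. We then set
\[
p_{j+1}=p_j+(z_j-p_j)/w_j .
\]
Stop at the first index $N$ with $|p_{N+1}|\ge1/4$ or $N=k$, and let $\lambda=p_{N+1}$. Since $|z_N|\le3/2$, $|p_N|<1/4$ and $w_N\ge7$, we have $|\lambda|\le1/2$. In any remaining rounds, let $\Xcal_t=\{\lambda\}$ and $f_t=0$.

The comparator plays $u_{2j-1}=2\lambda-\xi_j\in[-2,2]$ for $j\le N$, and its other actions are forced. Its mean is $\lambda$, and each centered partial sum is $0$ or $\lambda-\xi_j$. As $\Ecal'(\lambda)=\lambda$, convexity of $\Ecal$ gives
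\[
k\,[\Pcal(u)-\Pcal(x)]\ge\sum_{j=1}^N\big[p_j(\lambda-z_j)+\lambda(z_j-\lambda)\big]=\sum_{j=1}^N\big[\delta_j(z_j-p_j)-\delta_j^2\big],
\]
where $\delta_j=\lambda-p_j$. From $\delta_{j+1}=\delta_j-(z_j-p_j)/w_j$ and $w_j-2=w_{j-1}$, we get
\[
\delta_j(z_j-p_j)-\delta_j^2=\frac{w_{j-1}}2\delta_j^2-\frac{w_j}2\delta_{j+1}^2+\frac{(z_j-p_j)^2}{2w_j}.
\]
Since $\delta_1=\lambda$ and $\delta_{N+1}=0$, the sum is at least $w_0\lambda^2/2+\frac18\sum_{j\le N}1/w_j$. If $|\lambda|\ge1/4$, this is at least $\sqrt k/32$. Otherwise $N=k$, and it is at least $\frac18\sum_{j\le k}(2j+\sqrt k+7)^{-1}$. Both quantities are at least a universal positive multiple of $\log T$.
\end{proof}

\section{Appendix: Technical lemmas}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{lemma}}

The next lemma adapts the classical strategy of vector balancing games, in which the adversary offers a direction orthogonal to the current position \citep{Spencer}.

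\begin{lemma}\label{lem:game}
Let $m,T,G,M,r$ be as in Theorem~\ref{thm:lower}. Let $\Ecal$ satisfy \textbf{(A1)}, let $p_0\in\partial\Ecal(z_0)$, and let $A\in\Real^{m\times2}$ have orthonormal columns. Put $\beta(v)=\Ecal(z_0+Av)-\Ecal(z_0)-\ip{p_0}{Av}$. For every deterministic algorithm, there is an instance with $\hat A_t=A_t=A$ and an optimal sequence satisfying \textbf{(A4)} and $M_e\le M$, on which $\Reg\ge\min_{\|v\|=r/4}\beta(v)$.
\end{lemma}
\begin{proof}
Take $b_t=-z_0$ and $f_t(x)=\ip{p_0}{Ax}$. Then $\Pcal=-\Ecal(z_0)-\beta(\frac1T\sum_tx_t)$. The function $\beta$ is convex and non-negative, with $\beta(0)=0$. Hence any feasible sequence with zero sum is optimal, and $\beta$ is non-decreasing along rays from the origin.

Let $\gamma=\min\{G,M\}$ and $k=\max\{1,\lfloor M/(2G)\rfloor\}$. Then $2k\le T$ and $M/4\le k\gamma\le M$. Form $N=\lfloor T/(2k)\rfloor\ge T/(4k)$ blocks of $2k$ rounds, and let $\Xcal_t=\{0\}$ in the leftover rounds. Let $Q_j$ be the sum of the player's actions in the first $j$ blocks.

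In block $j$, choose $v_j\in\Real^2$ with $v_j\perp Q_{j-1}$ and $\|v_j\|=\gamma$. In the first $k$ rounds, $\Xcal_t$ is the segment $[-v_j,v_j]$, and the player's actions sum to some $\alpha_jv_j$. In the last $k$ rounds, $\Xcal_t=\{\xi_jv_j\}$, where $\xi_j\in\{-1,1\}$ and $\xi_j\alpha_j\ge0$. Then $\|Q_j\|^2\ge\|Q_{j-1}\|^2+k^2\gamma^2$, so
\[
\|Q_N\|^2\ge Tk\gamma^2/4\ge TM\gamma/16=(Tr/4)^2 .
\]
The sequence that plays $-\xi_jv_j$ in the first half of each block has zero sum, so it is optimal. It has $\|g_t^\star\|\le\gamma\le G$ and $M_e=k\gamma\le M$. The regret is $\beta(Q_N/T)$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:radial}
For $\omega$ as in Theorem~\ref{thm:lower}(a), the function $z\mapsto\frac13\int_0^{\|z\|}\omega(s)\,ds+\frac R3z_1$ satisfies \textbf{(A1)} and \textbf{(A3)}.
\end{lemma}
\begin{proof}
Convexity and the Lipschitz bound hold because $\omega$ is non-decreasing with values in $(0,2R]$. The linear term does not affect \textbf{(A3)}, so we drop it. The two monotonicity conditions make $\omega$ continuous. The gradient at $z\ne0$ is thus $\omega(\|z\|)z/(3\|z\|)$, and subgradients at $0$ have norm at most $\omega(0^+)/3$.

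Let $\|z-z'\|\le s$, with $a=\|z\|\ge a'=\|z'\|$, and let $p,p'$ be subgradients at $z,z'$. If $a\le s$, then $\|p-p'\|\le2\omega(s)/3$. Otherwise $a'>0$. Using $\omega(a')\ge\omega(a)a'/a$ and $\|z/a-z'/a'\|\le2s/a$, we obtain
\[
3\|p-p'\|\le\omega(a)-\omega(a')+\omega(a')\frac{2s}a\le\frac{3s\,\omega(a)}a\le3\omega(s).\qedhere
\]
\end{proof}

\begin{thebibliography}{}

\bibitem[Abernethy et~al.(2008)]{ABRT}
Abernethy, J., Bartlett, P.~L., Rakhlin, A., and Tewari, A. (2008).
Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}.

\bibitem[Agrawal and Devanur(2015)]{AD}
Agrawal, S. and Devanur, N.~R. (2015).
Fast algorithms for online stochastic convex programming. In \emph{SODA}.

\bibitem[Agrawal et~al.(2014)]{AWY}
Agrawal, S., Wang, Z., and Ye, Y. (2014).
A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, 62(4).

\bibitem[Balseiro et~al.(2020)]{BLM}
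Balseiro, S., Lu, H., and Mirrokni, V. (2020).
Regularized online allocation problems: Fairness and beyond. arXiv:2007.00514.

\bibitem[Braverman et~al.(2026)]{Brav}
Braverman, M., Liu, J., Mao, J., Schneider, J., and Xue, E. (2026).
Optimally pacing budget spending and learning. arXiv:2610.11074.

\bibitem[Jenatton et~al.(2016)]{JHCA}
Jenatton, R., Huang, J.~C., Csiba, D., and Archambeau, C. (2016).
Online optimization and regret guarantees for non-additive long-term constraints. arXiv:1602.05394.

\bibitem[Liakopoulos et~al.(2019)]{Liak}
Liakopoulos, N., Destounis, A., Paschos, G., Spyropoulos, T., and Mertikopoulos, P. (2019).
Cautious regret minimization: Online optimization with long-term budget constraints. In \emph{ICML}.

\bibitem[Liang and Modiano(2017)]{LM}
Liang, Q. and Modiano, E. (2017).
Network utility maximization in adversarial environments. arXiv:1712.08672.

\bibitem[Ma et~al.(2022)]{Ma}
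Ma, W., Cao, Y., Tsang, D.~H.~K., and Xia, D. (2022).
Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.

\bibitem[Neely(2010)]{Neely}
Neely, M.~J. (2010).
Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960.

\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R.~T. (1970).
\emph{Convex Analysis}. Princeton University Press.

\bibitem[Si~Salem et~al.(2022)]{SIN}
Si~Salem, T., Iosifidis, G., and Neglia, G. (2022).
Enabling long-term fairness in dynamic resource allocation. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6(3).

\bibitem[Spencer(1977)]{Spencer}
Spencer, J. (1977).
Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23(1).

\end{thebibliography}
\end{document}
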